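# Policy Iteration for Partially Observable Markov Processes: A Short Proof of Convergence for Approximations of Sufficient Degree

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the convergence theorem for Sondik's policy iteration algorithm, for discounted processes with finitely many states, outputs, and alternatives. One induction shows that a pass of the algorithm does as well as a step of value iteration, up to an error geometric in the degree of the approximation. Hence the algorithm stops within any prescribed distance of the optimum, provided that the degree is eventually kept at or above an explicit threshold. This proviso makes precise the original requirement that the approximation be refined sufficiently often. The proof needs neither the policy improvement theorem nor the cost of a stationary policy. The paper ends with two examples showing that the algorithm can fail to stop if the degree is governed solely by a comparison of successive residuals or of successive cost functions.

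---

THIS PAPER concerns the main result of Sondik [9], his Theorem 7, which asserts that his policy iteration algorithm comes arbitrarily close to an optimal policy. The algorithm approximates a stationary policy by a finite controller, forms the concave hull of the controller's costs, and improves the policy against that hull. The argument in [9] passes through the exact cost of the stationary policy. It requires a vector representation of that cost, an error bound, a semi-Markov policy realizing the hull, and an extension of the Howard–Blackwell improvement theorem.

The closest later work, and the simplest treatment of policy iteration for these processes known to us, is that of Hansen [3, 4]. He obtains convergence by changing the algorithm, so that a single controller is edited node by node and improves at every information vector. His theorem does not cover Sondik's algorithm, which rebuilds the controller in each pass and need not improve everywhere. Sawaki and Ichikawa [7] obtain nearly optimal policies by successive approximations instead. Our proof borrows the comparison with value iteration that is familiar from modified policy iteration (van Nunen [10], Puterman and Shin [6]). The inequality that starts this comparison is called uniform improvability by Zhang and Zhang [11], and for controllers it is implicit in [3]. The equivalence relations of Section 3 are those of Moore [5], and they also underlie the partitions of [9].

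Our contribution is to compare the new controller directly with the previous hull. This reduces the proof for Sondik's own construction to two short lemmas and one chain of inequalities.

One point of interpretation must be settled first. The proof in [9] lets an inner circuit raise the degree until the approximation is as accurate as desired, but does not say how much accuracy is enough. We supply that amount as an explicit hypothesis. The flow chart of [9] was missing from the copy available to us, so we follow the accompanying text and prove our estimate for every choice of degrees. The text suggests two tests for leaving the inner circuit. With either test alone Theorem 7 would be false, so some condition of this kind is needed.

Section 1 fixes the notation, Sections 2 and 3 prove the lemmas, and Section 4 proves convergence. Section 5 contains the counterexamples, on which the proof does not depend.

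## 1. THE PROCESS AND ITS OPERATORS

We keep the notation of [8, 9]. There are $N$ states, $M$ outputs, finitely many alternatives, and a discount factor $0\le\beta<1$. Alternative $a$ has a transition matrix $P^a$ and a column vector of costs $q^a$. The diagonal matrix $R^a_\theta$ lists the probabilities of output $\theta$ given the new state. Information vectors $\pi$ are row vectors in the unit simplex $\Pi$.

Output $\theta$ has probability $\{\theta|\pi,a\}=\pi P^aR^a_\theta\mathbf 1$, and the next information vector $T(\pi|\theta,a)$ satisfies

$$\pi P^aR^a_\theta=\{\theta|\pi,a\}\,T(\pi|\theta,a).\tag{1}$$

When the probability is zero we put $T(\pi|\theta,a)=\pi$, and (1) still holds. We do not need the assumption of [9] that $T$ is one-to-one.

A *control function* $\delta$ is any map from $\Pi$ to the alternatives. For a bounded function $h$ on $\Pi$, let

$$U_ah(\pi)=\pi q^a+\beta\sum_\theta\{\theta|\pi,a\}\,h(T(\pi|\theta,a)),$$

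and let $U_\delta h(\pi)=U_{\delta(\pi)}h(\pi)$ and $Uh=\min_aU_ah$. Because the weights are probabilities, $U_\delta$ and $U$ preserve inequalities and are contractions of modulus $\beta$ in the supremum norm.

The only outside fact in the convergence proof is the optimality equation [1, 2]: the least expected discounted cost $C^*(\pi)$, over all policies based on $\pi$ and the past outputs, satisfies $UC^*=C^*$.

Every expected discounted cost lies in the interval

$$I=\Big[\frac{\min_{a,i}q_i^a}{1-\beta},\ \frac{\max_{a,i}q_i^a}{1-\beta}\Big],$$

whose length we denote by $L$.

## 2. CONTROLLERS AND THEIR CONCAVE HULLS

DEFINITION. *A "controller" is a finite set of nodes $j$, each with an alternative $a_j$ and successor nodes $\nu(j,\theta)$. At node $j$ it uses $a_j$, observes the output $\theta$, and moves to $\nu(j,\theta)$.*

Let $\alpha_j$ be the column vector of expected discounted costs from node $j$, indexed by the initial state. Conditioning on the first period gives

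$$\alpha_j=q^{a_j}+\beta\sum_\theta P^{a_j}R^{a_j}_\theta\,\alpha_{\nu(j,\theta)}.\tag{2}$$

This is the linear system solved in [9]. Its right side is a contraction in the maximum norm, so it has no other solution. Multiplying by $\pi$ and using (1), we obtain

$$\pi\alpha_j=\pi q^{a_j}+\beta\sum_\theta\{\theta|\pi,a_j\}\,T(\pi|\theta,a_j)\,\alpha_{\nu(j,\theta)}.\tag{3}$$

The *hull* of the controller is $f(\pi)=\min_j\pi\alpha_j$. It is the cost of starting the controller at its best node. Thus $f\ge C^*$, and $f$ takes values in $I$.

LEMMA 1. *The hull $f$ of any controller satisfies $C^*\le Uf\le f$ and*

$$(1-\beta)\|f-C^*\|\le\|f-Uf\|\le\|f-C^*\|.\tag{4}$$

*Proof.* In (3), each product $T(\pi|\theta,a_j)\alpha_{\nu(j,\theta)}$ is at least $f(T(\pi|\theta,a_j))$. Hence $\pi\alpha_j\ge Uf(\pi)$ for every $j$, and so $f\ge Uf\ge UC^*=C^*$. This also gives the second inequality of (4). The first follows from $\|f-C^*\|\le\|f-Uf\|+\beta\|f-C^*\|$. ∎

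## 3. APPROXIMATIONS OF DEGREE $k$

Fix a control function $\delta$ and write $T_\theta\pi=T(\pi|\theta,\delta(\pi))$. For a sequence $w$ of outputs, let $T_w\pi$ be the result of applying these maps in succession.

Write $\pi\sim_m\pi'$ if $\delta(T_w\pi)=\delta(T_w\pi')$ for every sequence $w$, possibly empty, of length less than $m$. In words, $\delta$ acts alike from the two points for $m$ periods. These equivalence relations have finitely many classes and become finer as $m$ grows. The relation $\sim_0$ holds for all pairs, and

$$\pi\sim_{m+1}\pi'\quad\text{implies}\quad\delta(\pi)=\delta(\pi')\ \text{ and }\ T_\theta\pi\sim_mT_\theta\pi'\ \text{ for all }\theta.\tag{5}$$

DEFINITION. *Take a finite partition of $\Pi$ into cells $V_j$, each contained in one class of $\sim_{k+1}$, and take any point $\pi^j$ in each cell. Let $a_j=\delta(\pi^j)$, and let $\nu(j,\theta)$ be the index of the cell containing $T_\theta\pi^j$. The result is a "controller of degree $k$ for $\delta$."*

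The partition $V^k$ of [9] is constructed so that any sequence of at most $k$ outputs carries a cell into a set on which $\delta$ is constant. It therefore qualifies, and $\nu$ is then Sondik's mapping $\hat\nu$. The classes of $\sim_{k+1}$ themselves may also serve as cells.

LEMMA 2. *For a controller of degree $k$ for $\delta$, and any function $h:\Pi\to I$,*

$$|\pi\alpha_j-U_\delta^{k+1}h(\pi)|\le\beta^{k+1}L\qquad\text{for all }\pi\in V_j.$$

*Proof.* We show by induction on $m=0,\dots,k+1$ that, for all $j$ and $\pi$,

$$\pi\sim_m\pi^j\quad\text{implies}\quad|\pi\alpha_j-U_\delta^mh(\pi)|\le\beta^mL.$$

For $m=0$, both numbers lie in $I$. Now let $m\le k$ and $\pi\sim_{m+1}\pi^j$. By (5), $\delta(\pi)=a_j$ and $T_\theta\pi\sim_mT_\theta\pi^j$. Since $T_\theta\pi^j$ and $\pi^{\nu(j,\theta)}$ share a cell, it follows that $T_\theta\pi\sim_m\pi^{\nu(j,\theta)}$. By (3),

$$\pi\alpha_j-U_\delta^{m+1}h(\pi)=\beta\sum_\theta\{\theta|\pi,a_j\}\Big[(T_\theta\pi)\alpha_{\nu(j,\theta)}-U_\delta^mh(T_\theta\pi)\Big].$$

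By the induction hypothesis, each bracket is at most $\beta^mL$ in absolute value. This completes the induction, and the case $m=k+1$ gives the lemma. ∎

## 4. CONVERGENCE OF THE ALGORITHM

The algorithm starts from a control function $\delta_0$ and a tolerance $\epsilon^*>0$. Pass $n=0,1,\dots$ consists of four steps.

1. Choose a degree $k_n\ge0$ and construct a controller of that degree for $\delta_n$.
2. Solve (2) and form the hull $f_n$.
3. Choose $\delta_{n+1}$ so that $U_{\delta_{n+1}}f_n=Uf_n$.
4. Compute the residual $\epsilon_n=\|f_n-Uf_n\|$.

The algorithm stops after the first pass with $\epsilon_n\le\epsilon^*$. Let $k^*$ be the least $k\ge0$ for which $\beta^{k+1}L<(1-\beta)\epsilon^*$.

THEOREM. *For every choice of $\delta_0$, degrees, cells, points, and minimizing alternatives,*

$$\|f_n-C^*\|\le\beta\|f_{n-1}-C^*\|+\beta^{k_n+1}L,\qquad n\ge1.\tag{6}$$

*(a) If degrees below $k^*$ are used only finitely often, the algorithm stops. Whenever it stops, the final controller costs at most $C^*(\pi)+\epsilon^*/(1-\beta)$ for every $\pi$.*

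*(b) If the stopping test is omitted and $k_n\to\infty$, then $f_n\to C^*$ uniformly.*

*Proof.* Write $f=f_{n-1}$, $\delta=\delta_n$, and $k=k_n$. By Step 3 and Lemma 1, $U_\delta f=Uf\le f$. Since $U_\delta$ preserves inequalities,

$$U_\delta^mf\le Uf\le f,\qquad m\ge1.\tag{7}$$

Apply Lemma 2 with $h=f$. For $\pi$ in cell $V_j$ of the new controller,

$$C^*(\pi)\le f_n(\pi)\le\pi\alpha_j\le U_\delta^{k+1}f(\pi)+\beta^{k+1}L\le Uf(\pi)+\beta^{k+1}L.$$

Because $\|Uf-C^*\|\le\beta\|f-C^*\|$, this proves (6).

In an infinite run the distances $\|f_n-C^*\|$ are bounded by $L$. Taking upper limits in (6) therefore gives

$$(1-\beta)\limsup_n\|f_n-C^*\|\le\limsup_n\beta^{k_n+1}L,$$

which proves (b). Under the hypothesis of (a), the right side is less than $(1-\beta)\epsilon^*$. By (4), some $\epsilon_n$ is then less than $\epsilon^*$, so the run cannot be infinite. On stopping, (4) gives $\|f_n-C^*\|\le\epsilon^*/(1-\beta)$. ∎

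### The Inner Circuit

In [9] the degree is chosen adaptively. Within a pass $n\ge1$, the four steps are repeated with increasing $k$ until the controller is accepted. The theorem applies to the accepted controllers, whatever the acceptance rule. Of the three rules below, the first achieves the aim stated in [9], that each controller be closer to optimal than its predecessor. The second permits small degrees for as long as they make progress. The third uses comparison alone.

COROLLARY. *Fix $\rho$ with $\beta<\rho<1$. In each of the following cases the algorithm stops after finitely many steps, within $\epsilon^*/(1-\beta)$ of the optimum.*

*(i) A controller is accepted when $\beta^{k+1}L\le(\rho-\beta)\epsilon_{n-1}$. In this case $\|f_n-C^*\|\le\rho\|f_{n-1}-C^*\|$.*

*(ii) A controller is accepted when $k\ge k^*$, or when its residual is at most $\rho\min_{i<n}\epsilon_i$.*

*(iii) The cells are the classes of $\sim_{k+1}$, no hull is accepted twice (as when strict improvement is required), and every inner circuit ends.*

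*Proof.* (i) The circuit ends because $\epsilon_{n-1}>\epsilon^*>0$. The inequality follows from (6) and (4), and it gives $\epsilon_n\le\rho^nL$.

(ii) The circuit ends once $k\ge k^*$. Each acceptance below $k^*$ multiplies the smallest residual so far by at most $\rho$. That residual exceeds $\epsilon^*$ until the algorithm stops, so such acceptances are finite in number and part (a) applies.

(iii) A class is determined by the alternatives used after the $1+M+\dots+M^k$ output sequences of length at most $k$. Controllers of degree below $k^*$ thus have a bounded number of nodes, and so only finitely many possible hulls. Part (a) applies again. ∎

### Discussion

The cost $C(\cdot|\delta)$ of a stationary policy, which is the fixed point of $U_\delta$, has played no part in the proof. The estimates of [9] concerning it now follow at once. Lemma 2 with $h=C(\cdot|\delta)$ bounds the approximation error by $\beta^{k+1}L$, which sharpens the bound $\beta^kL/(1-\beta^k)$ of Sondik's Theorem 3. Letting $m\to\infty$ in (7) gives $C(\cdot|\delta_{n+1})\le f_n$, the improvement inequality of his Theorem 5. In particular, the stationary policy found in the last pass is at least as good as the final controller. His Theorem 6 is the first inequality of (4).

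Hansen's argument rests on an improvement theorem for the keeping, changing, adding, and pruning of nodes [4, Theorem 1]. No such case analysis arises here, since the only property of the old controller that we use is Lemma 1, together with the range of its hull.

## 5. EXAMPLES

The text of [9] suggests accepting a controller either when its residual is no larger than the previous residual, or when its hull is nowhere above the previous hull. The following two-state examples show that each test can fail at every degree, while all the trial controllers remain far from optimal. In both, $T$ is one-to-one, $\beta=3/4$, $\epsilon^*<1$, and $\delta_0\equiv1$. Alternative 1 costs nothing, so $f_0=0$.

### Comparison of Residuals

There is a single output. Alternative 1 exchanges the two states. Alternative 2 leaves the state unchanged and has $q^2=(-3,-1)^T$.

Here $Uf_0(\pi)=-3\pi_1-\pi_2$, so $\epsilon_0=3$ and $\delta_1\equiv2$. Every controller for $\delta_1$ uses only alternative 2, and so has the hull $g(\pi)=-12\pi_1-4\pi_2$. At $\pi=(0,1)$ we have $g=-4$ and $U_1g=-9$. The residual is therefore at least $5>\epsilon_0$ at every degree, and the inner circuit never ends. By (4), $\|g-C^*\|\ge5$.

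### Comparison of Hulls

There are two outputs and three alternatives.

| Alternative | State | Output | $q^a$ |
|---|---|---|---|
| 1 | unchanged | equals the state with probability $4/5$ | $(0,0)^T$ |
| 2 | unchanged | uniform | $(1,-1)^T$ |
| 3 | exchanged | uniform | $(1,1)^T$ |

Let $x=\pi_2/\pi_1\in[0,\infty]$. We have $Uf_0(\pi)=\min(0,\pi_1-\pi_2)$, so $\epsilon_0=1$, and we may take $\delta_1=1$ for $x\le1$ and $\delta_1=2$ for $x>1$. Under alternative 1, output 2 multiplies $x$ by 4 and output 1 divides it by 4. Alternative 2 leaves $x$ fixed. The classes of $\sim_{k+1}$, which are also the sets of Sondik's $V^k$, are therefore

$$[0,4^{-k}],\qquad(4^{-m},4^{1-m}]\quad(m=k,\dots,1),\qquad(1,\infty].$$

The points $\pi^j$ may be chosen freely, and we choose one with $x>4^{-k-1}$ in the first cell. Output 2 then moves the controller one cell to the right until it reaches the last cell, where it uses alternative 2.

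Suppose the process starts in state 1. It remains there, no period has negative cost, and from every node the last cell is reached with positive probability. Hence the hull $g$ satisfies $g(1,0)>0=f_0(1,0)$ at every degree, and the inner circuit never ends. Yet using alternative 3 once and alternative 2 thereafter shows that $C^*(1,0)\le-2$.

Under rule (i) or (ii) of the corollary, the algorithm stops in both examples with the prescribed accuracy.
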